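# A Short Proof of the Minimax Robust Reconstruction Theorem in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— The recovery of a function in a real reproducing kernel Hilbert space (RKHS) from a norm bound and a convex constraint on its observed values is considered. Barton proved that if these conditions are consistent, and if the observed values do not determine a function in the space, then the worst-case error is minimized by the element of least norm in the closure of the admissible set. A direct proof of this theorem is given in full generality: the observation set may be infinite and the convex constraint need not be closed. The original proof uses two reductions, a linearization and a saddle-point analysis. These are replaced by one step, in which an admissible function is moved along an unobserved direction until it reaches the norm bound. The argument also gives the optimal error, and it extends to nonconvex constraints if the closure is replaced by the closed convex hull.**

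## I. Introduction

This paper concerns a theorem of Barton [1] in the theory of optimal recovery in Hilbert spaces [2-4]. Let $\mathcal{H}$ be a real RKHS on $\mathbb{R}^d$ with kernel $K$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $f\in\mathcal{H}$, write $f_{\mathcal{O}}$ for the restriction of $f$ to a set $\mathcal{O}\subset\mathbb{R}^d$ of observation points. Given a convex set $\mathcal{C}\subset\mathbb{R}^{\mathcal{O}}$ and a number $M>0$, all that is known about the target function is that it lies in the *uncertainty set*

$$\mathcal{U}=\left\{f\in\mathcal{H}:\ \|f\|^2\le M,\ f_{\mathcal{O}}\in\mathcal{C}\right\}. \tag{1}$$

A *minimax robust reconstruction* is a minimizer, over all $g\in\mathcal{H}$, of the worst-case squared error

$$E(g)=\sup_{f\in\mathcal{U}}\|g-f\|^2. \tag{2}$$

Suppose that $\mathcal{U}$ is nonempty and that functions in $\mathcal{H}$ are not determined by their values on $\mathcal{O}$. Theorem 1 of [1] then identifies this minimizer as the element of least norm in the closure $\bar{\mathcal{U}}$.

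When $\mathcal{C}$ is a single point, this is the classical optimality of minimum-norm interpolation [2, 3]. Inexact observations have been treated by semidefinite relaxation [5], by extensions of the hypercircle inequality [6], and by explicit multipliers [7]. The only earlier proof known to us for arbitrary $\mathcal{O}$ and arbitrary convex $\mathcal{C}$ is the one in [1]. It restricts the competitors $g$ in two stages, linearizes the error of the remaining competitors, and solves the resulting game.

We observe that a single lower bound on $E(g)$ holds for every $g$, so that neither the restrictions nor the game are needed. The device behind this bound, moving to the boundary of a ball along a direction that preserves the other constraints, is known from trust-region problems [8, 9]. Our contribution is the short proof of Barton's theorem that results from it.

Section II states and proves the theorem. Section III examines the hypotheses and compares the proof with earlier arguments, and Section IV concludes.

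## II. Results

We use two textbook facts, both of which are also used in [1]. First, a nonempty closed convex set $\mathcal{V}\subset\mathcal{H}$ has a unique element $p$ of least norm, and¹

$$\langle f,p\rangle\ge\|p\|^2,\qquad\forall f\in\mathcal{V}. \tag{3}$$

Second, put

$$\mathcal{S}=\overline{\operatorname{span}\{K(\cdot,u):u\in\mathcal{O}\}}.$$

Since $f(u)=\langle f,K(\cdot,u)\rangle$, the space $\mathcal{S}^{\perp}$ consists of the functions that vanish on $\mathcal{O}$. Hence the orthogonal projection $\mathcal{P}_{\mathcal{S}}$ onto $\mathcal{S}$ leaves values on $\mathcal{O}$ unchanged.

The following statement is [1, Theorem 1], with the quantitative conclusion (5) added.

*Theorem 1.* Let $\mathcal{O}\subset\mathbb{R}^d$ be a possibly infinite set, and assume that functions in $\mathcal{H}$ are not determined by their values on $\mathcal{O}$. Let $\mathcal{C}\subset\mathbb{R}^{\mathcal{O}}$ be convex, and assume that the set $\mathcal{U}$ in (1) is nonempty. Then $E$ has exactly one minimizer over $\mathcal{H}$, namely the element $\hat f$ of least norm in $\bar{\mathcal{U}}$. It is the unique element of $\bar{\mathcal{U}}\cap\mathcal{S}$ with

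$$\|\hat f\|^2=\min_{f\in\bar{\mathcal{U}}\cap\mathcal{S}}\|f\|^2=\min_{f\in\bar{\mathcal{U}}}\|f\|^2. \tag{4}$$

Moreover,

$$E(\hat f)=M-\|\hat f\|^2\le E(g)-\|g-\hat f\|^2,\qquad\forall g\in\mathcal{H}. \tag{5}$$

The proof rests on one inequality.

*Lemma 1.* Under the hypotheses of Theorem 1, every $g\in\mathcal{H}$ and $f\in\bar{\mathcal{U}}$ satisfy

$$E(g)\ge M-2\langle g,f\rangle+\|g\|^2. \tag{6}$$

*Proof.* By continuity we may take $f\in\mathcal{U}$. By hypothesis some nonzero $h\in\mathcal{H}$ vanishes on $\mathcal{O}$. Choose its sign so that $\langle g,h\rangle\le0$. Since $\|f\|^2\le M$ and $h\neq0$, there is a $t\ge0$ with $\|f+th\|^2=M$. Then $f+th\in\mathcal{U}$, so

$$E(g)\ge\|g-(f+th)\|^2=M-2\langle g,f+th\rangle+\|g\|^2\ge M-2\langle g,f\rangle+\|g\|^2.\quad\blacksquare$$

*Proof of Theorem 1.* The set $\bar{\mathcal{U}}$ is nonempty, closed and convex, so it has a unique element $\hat f$ of least norm. For all $f\in\mathcal{U}$ and $g\in\mathcal{H}$,

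$$\|\hat f-f\|^2=\|f\|^2-2\langle f,\hat f\rangle+\|\hat f\|^2\ \le\ M-\|\hat f\|^2\ \le\ E(g)-\|g-\hat f\|^2. \tag{7}$$

The first inequality follows from $\|f\|^2\le M$ and (3). The second is (6) at the point $\hat f$, rearranged. Taking the supremum over $f$ gives $E(\hat f)\le M-\|\hat f\|^2$, and taking $g=\hat f$ gives the reverse inequality. This proves (5), so $\hat f$ is the only minimizer of $E$.

Finally, $\mathcal{P}_{\mathcal{S}}$ preserves values on $\mathcal{O}$ and does not increase norms. It therefore maps $\mathcal{U}$ into $\mathcal{U}$, and by continuity $\bar{\mathcal{U}}$ into $\bar{\mathcal{U}}$. Uniqueness of the element of least norm forces $\mathcal{P}_{\mathcal{S}}\hat f=\hat f$, which gives (4). ∎

¹ For completeness, let $\delta=\inf_{f\in\mathcal{V}}\|f\|$. Convexity and the parallelogram law give $\|f-f'\|^2\le2\|f\|^2+2\|f'\|^2-4\delta^2$ for $f,f'\in\mathcal{V}$. Thus a minimizing sequence converges, and its limit $p$ is the only minimizer. The derivative of $\|p+s(f-p)\|^2$ at $s=0$ is nonnegative, which is (3).

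## III. Discussion

As noted in [1], the reconstruction in Theorem 1 is the same for every $M$ for which $\mathcal{U}$ is nonempty. To see this, let $\mathcal{A}=\{f\in\mathcal{H}:f_{\mathcal{O}}\in\mathcal{C}\}$. Elements of $\mathcal{A}\setminus\mathcal{U}$ satisfy $\|f\|^2>M\ge\|\hat f\|^2$, so $\|f\|\ge\|\hat f\|$ on all of $\mathcal{A}$. Hence $\hat f$ is the element of least norm in the closed convex set $\bar{\mathcal{A}}$, which does not involve $M$.

The proof of Lemma 1 does not use the convexity of $\mathcal{C}$. This gives the following extension.

*Corollary 1.* Keep the hypotheses of Theorem 1, except that $\mathcal{C}$ need not be convex. Let $\hat f$ be the element of least norm in the closed convex hull $\mathcal{V}$ of $\mathcal{U}$. Then (5) holds, $\hat f$ is the only minimizer of $E$, and $\hat f\in\mathcal{S}$.

*Proof.* The right side of (6) is continuous and affine in $f$, so (6) extends from $\mathcal{U}$ to $\mathcal{V}$. Together with (3) for $\mathcal{V}$, this gives (7) and hence (5). The continuous linear map $\mathcal{P}_{\mathcal{S}}$ sends $\mathcal{U}$ into $\mathcal{U}$, and therefore $\mathcal{V}$ into $\mathcal{V}$, so it fixes $\hat f$ as before. ∎

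Without convexity the reconstruction can depend on $M$. Let $\mathcal{H}$ consist of the functions $a+bv$ on $\mathbb{R}$, with squared norm $a^2+b^2$, and take $\mathcal{O}=\{0\}$ and $\mathcal{C}=\{1,-2\}$. Then $\hat f=1$ for $1\le M<4$, while $\hat f=0$ for $M\ge4$.

The existence of an unobserved direction cannot be dropped. If $\mathcal{H}$ consists only of the constants $a$, with $\mathcal{O}=\{0\}$, $\mathcal{C}=[1,2]$ and $M=4$, then the minimizer of $E$ is $3/2$ and the element of least norm is $1$.

### A. *Simplicity and Connections with Other Proofs*

The proof in [1] has four stages.

1. A competitor $g$ is projected onto $\bar{\mathcal{U}}$, and its error is shown not to increase.
2. It is then projected onto $\mathcal{S}$. Comparing the errors requires reflecting the unknown function in $\mathcal{S}$ and distinguishing two cases.
3. For $g\in\bar{\mathcal{U}}\cap\mathcal{S}$, the error $E(g)$ is shown to be the supremum of the right side of (6). This is done by replacing the component of $f$ in $\mathcal{S}^{\perp}$.
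4. The saddle points of the resulting game are characterized, using the Cauchy-Schwarz inequality and a directional derivative.

Stage 3, which is Lemma 2 of [1], is the counterpart of our Lemma 1. There the added direction $h$ has to satisfy $\langle g,h\rangle=0$, which is why $g$ is first moved into $\mathcal{S}$. Only $\langle g,h\rangle\le0$ is needed, and a choice of sign provides it for every $g$. This removes stages 1 and 2, as well as the decomposition of $f$. Evaluating (6) at the single point $\hat f$ then removes stage 4.

The classical argument for exact data [2], [4, Theorem 2.8] exhibits two antipodal admissible functions $\hat f\pm h$. Foucart and Liao [7, Theorem 7] use such a pair for the finite-dimensional case of Theorem 1 with orthonormal observations and a Euclidean ball $\mathcal{C}$. Their proof also uses a multiplier certificate, a formula for the regularized solution and a case distinction. The antipodal argument can be adapted to the general theorem. One must then prove $\hat f\perp h$ beforehand, and, because $\mathcal{C}$ need not be closed, show by approximation that both points lie in $\bar{\mathcal{U}}$. The present proof of optimality needs neither step. It perturbs only functions that already lie in $\mathcal{U}$, and the closure enters through the continuity of $\langle g,\cdot\rangle$. The subspace $\mathcal{S}$ appears only because (4) mentions it.

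The individual calculations have precedents. The choice of sign and the move to the sphere occur in the work of Ho-Nguyen and Kılınç-Karzan [9, Theorem 4 and Lemma 6], which extends that of Jeyakumar and Li [8]. There they show that a convex relaxation of a finite-dimensional trust-region problem is exact. The first inequality in (7) is a standard estimate; see, for example, [4, Remark 2.4]. Quadratic growth of $E$ about its minimizer, as in (5), is a known property of smallest enclosing balls. None of these results is assumed in Section II.

## IV. Conclusion

We have proved Barton's theorem under its original hypotheses by means of the single chain of inequalities (7). The defining property of the least-norm element bounds its own error from above, and a move along one unobserved direction bounds the error of every competitor from below. The two bounds meet at $M-\|\hat f\|^2$, which gives optimality, uniqueness and the optimal error together.

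## References

Statement numbers refer to the arXiv versions where these are listed.

[1] R. J. Barton, "Minimax robust function reconstruction in reproducing kernel Hilbert spaces," arXiv:0707.0082, 2007.

[2] M. Golomb and H. F. Weinberger, "Optimal approximation and error bounds," in *On Numerical Approximation*, R. E. Langer, Ed. Madison: University of Wisconsin Press, 1959, pp. 117-190.

[3] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. New York: Plenum, 1977, pp. 1-54.

[4] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Data assimilation in reduced modeling," arXiv:1506.04770, 2015.

[5] A. Beck and Y. C. Eldar, "Regularization in regression with bounded noise: A Chebyshev center approach," *SIAM J. Matrix Anal. Appl.*, vol. 29, no. 2, pp. 606-625, 2007.

[6] K. Khompurngson and C. A. Micchelli, "Hide," *Jaen J. Approx.*, vol. 3, no. 1, pp. 87-115, 2011.

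[7] S. Foucart and C. Liao, "Optimal recovery from inaccurate data in Hilbert spaces: Regularize, but what of the parameter?" arXiv:2111.02601, 2021.

[8] V. Jeyakumar and G. Y. Li, "Trust-region problems with linear inequality constraints: Exact SDP relaxation, global optimality and robust optimization," *Math. Program.*, vol. 147, pp. 171-206, 2014.

[9] N. Ho-Nguyen and F. Kılınç-Karzan, "A second-order cone based approach for solving the trust-region subproblem and its variants," arXiv:1603.03366, 2016.
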